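# On the vanishing noise limit of minimal-time mean field games with state constraints: Airy boundary layers and the cost of walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimal-time mean field games whose agents are perturbed by a Brownian noise of diffusivity $\nu$ and reflected by walls. The walls and the target are smooth and disjoint, the nonlocal speed law and its spatial gradient are Lipschitz continuous, and the initial density is bounded and supported away from the walls and the target. We prove that noisy equilibria exist and converge, along subsequences, to Lagrangian equilibria of the deterministic game with state constraints. The mass that the limit puts on a wall comes, wherever the multiplier of the constraint is positive, from a layer of width of order $\nu^{2/3}$ whose profile is the square of an Airy function. This holds in every dimension $d\ge2$, without monotonicity, weak interaction, uniqueness, or any sign condition on the curvature. For a prescribed time-dependent speed, we compute the optimal expected exit time to order $\nu^{2/3}$, in $L^1$, and show that noise selects the optimal trajectories minimizing an explicit wall cost. The selection rule extends to games with separable speed laws and, under an assumption on the convergence rate of the speeds, to general games.

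## I. Introduction

Mean field games (MFGs) [1], [2] describe Nash equilibria among a continuum of small players. In the crowd model of Mazanti and Santambrogio [3], each agent tries to reach a target $\Gamma$ as early as possible, with a speed bounded by a function $K(m_t,x)$ of the distribution $m_t$ of the crowd. Sadeghi Arjmand and Mazanti [4], [5] treated walls as a state constraint in this model. They showed that optimal controls are Lipschitz continuous and given by a normalized gradient $\widehat{\nabla\varphi}$ of the value function, and they derived the MFG system, with the condition $\nabla\varphi\cdot\mathbf n\ge0$ on the walls. For constrained games with a fixed horizon, see [6], [7].

The feedback of [4] does not generate a flow. Trajectories merge on a wall, where $m_t$ becomes singular, and they may leave it at different points. It is natural to ask what this singular mass stands for, and which of the possible splittings survive a small perturbation. We address both questions by adding a small reflected noise. A noisy minimal-time game with an absorbing boundary was studied in [8], and a crowd model with sticky walls in [9].

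Our standing assumptions, stated in Section II, are those listed in the abstract. The answers involve the multiplier of the state constraint,
$$\lambda=\nabla k\cdot\mathbf n+k\,\nabla^2h(\widehat{\nabla\varphi},\widehat{\nabla\varphi}),$$
where $k(t,x)=K(m_t,x)$ and $h$ is the distance to the wall. Let $-a=-1.0187\ldots$ be the largest zero of $\mathrm{Ai}'$.

- Theorem 4.1 applies to every convergent sequence of noisy equilibria. The limit is a Lagrangian equilibrium. Where $\lambda>0$, its wall mass is the limit of a layer with profile proportional to $\mathrm{Ai}^2\big((k\lambda/2\nu^2)^{1/3}h-a\big)$. Noise acts on exit times like a loss of speed $a(2\lambda^2\nu^2/k)^{1/3}$ along the wall.
- Theorem 3.6 concerns a prescribed speed. It gives the expansion of the value function to order $\nu^{2/3}$ in $L^1(m_0)$, and the resulting selection among optimal trajectories.
- Theorem 4.2 proves selection for the game when $K(\mu,x)=g(\mu)k_0(x)$, or when the equilibrium speeds admit an expansion to order $\nu^{2/3}$. We do not prove that they always admit one.

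Without boundaries, the vanishing viscosity error for Hamilton–Jacobi equations is $O(\nu)$ in $L^1$ for semiconcave solutions [10], and $O(\nu|\log\nu|)$ uniformly for uniformly convex Hamiltonians [11]. Rates for MFGs without walls are given in [12]. The exponent $2/3$ and the Airy function are known in linear problems: diffraction [13], the Neumann heat kernel near a strictly concave boundary [14], [15], and Brownian motion conditioned to avoid a barrier [16]. The works [14], [15] are the closest to ours, and for constant $k$ our correction agrees with theirs. To our knowledge, no such result was available for minimal-time problems or for MFGs.

Three difficulties are specific to our setting. The equation cannot be linearized by a logarithmic transform. Optimal trajectories may form continua and touch the wall degenerately. Finally, the Hamiltonian $k|p|$ is not strictly convex, so arrival times fluctuate at the scale $\nu^{1/2}$, which is larger than the effect we want to measure. Our lower bound uses Nelson's current and osmotic velocities [17], as is done for Schrödinger bridges [18]. We combine them with a compression of the boundary layer and with an average of the value function over time shifts, which absorbs these fluctuations.

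Section II presents the two games and recalls the results we need. Section III studies the control problem with small noise, and Section IV returns to the game.

*Notation.* We write $\varepsilon=\nu^{2/3}$, and limits $\nu\to0$ are taken along sequences. The symbol $\nabla$ is the spatial gradient and $B_1$ is the closed unit ball. The space $\mathcal P(\bar\Omega)$ carries the Wasserstein distance $W_1$. The space $C(\bar\Omega)$ of continuous curves on $\mathbb R_+$ carries the locally uniform topology, and $e_t(\gamma)=\gamma(t)$.

## II. Description of the models and previous results

Let $d\ge2$. Hypotheses (H1) and (H2) are in force throughout, and (H3) is in force whenever $K$ appears.

**(H1)** The set $\Omega\subset\mathbb R^d$ is open, bounded, and connected, with $C^\infty$ boundary. The target $\Gamma\subset\Omega$ is the closure of a nonempty open set with $C^\infty$ boundary.

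**(H2)** The measure $m_0\in\mathcal P(\bar\Omega)$ has a bounded density, with compact support in $\Omega\setminus\Gamma$.

**(H3)** The function $K:\mathcal P(\bar\Omega)\times\bar\Omega\to(0,\infty)$ and its gradient $\nabla K$ are Lipschitz continuous.

For example, (H3) holds for $K(\mu,x)=g(\chi*\mu(x))$ with $g>0$ and $\chi$ smooth. We call $\partial\Omega$ the wall. Fix $h\in C^\infty(\bar\Omega)$, positive in $\Omega$ and equal to the distance to the wall in a collar $\{h\le h_0\}$ that meets neither $\Gamma$ nor $\operatorname{supp}m_0$. Set $\mathbf n=-\nabla h$.

### A. The deterministic problem

Given a speed $k$, a curve in $\bar\Omega$ is admissible if $|\dot\gamma|\le k(t,\gamma)$. Let $\psi_k(t_0,x_0)$ be the earliest time at which an admissible curve issued from $(t_0,x_0)$ reaches $\Gamma$. The value function is $\varphi_k=\psi_k-t$. The set of optimal trajectories, stopped on arrival, is $\operatorname{Opt}(k,t_0,x_0)$. We write $\theta_\gamma$ for the arrival time of $\gamma$ and $u_\gamma=\dot\gamma/k$ for its control.

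Fix a large constant $C_0$. Let $\mathcal K$ be the class of functions $k:\mathbb R\times\bar\Omega\to[1/C_0,C_0]$ such that $k$ and $\nabla k$ are $C_0$-Lipschitz. Speeds given for $t\ge0$ are extended by $k(0,\cdot)$ to $t<0$. All constants below are uniform over $\mathcal K$. We extend $k$ to $x\in\mathbb R^d$ as in [4], choosing the extension so that $\nabla k$ is continuous.

**Proposition 2.1** ([4, Propositions 2.1 and 3.3, Lemmas 3.1 and 3.2, Theorem 3.6]). *Let $k\in\mathcal K$.*

*(a) Optimal trajectories exist, and $\varphi_k$ is bounded by a constant $T_0$. The function $\psi_k$ is Lipschitz continuous, nondecreasing along admissible curves, and constant along optimal ones until arrival.*

*(b) If $\gamma\in\operatorname{Opt}(k,t_0,x_0)$, then $u_\gamma$ is $C$-Lipschitz on $[t_0,\theta_\gamma]$. Moreover, $u_\gamma=p/|p|$ for a nonvanishing absolutely continuous $p$ such that $-\dot p/|p|$ belongs to the spatial projection of the Clarke gradient of $k\,(1-\operatorname{dist}(\cdot,\Omega)/\delta)_+$ at $(t,\gamma(t))$. Here $\delta>0$ is a small constant.*

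*(c) For $t_0<t<\theta_\gamma$, all optimal trajectories from $(t,\gamma(t))$ have the same initial control, denoted by $-\widehat{\nabla\varphi}(t,\gamma(t))$.*

Following the same path with two speeds and using Grönwall's inequality gives
$$|\psi_k-\psi_{k'}|(t,x)\le C\sup_{[t,t+C]\times\bar\Omega}|k-k'|.\tag{1}$$
This only requires $k$ and $k'$ to be continuous, bounded above and below, and uniformly Lipschitz in $x$.

A measure $Q\in\mathcal P(C(\bar\Omega))$ is a *Lagrangian equilibrium* if $e_{0\#}Q=m_0$ and $Q$-almost every $\gamma$ belongs to $\operatorname{Opt}(k,0,\gamma(0))$, where $k(t,x)=K(e_{t\#}Q,x)$. Such equilibria solve the MFG system of [4, Theorem 4.1].

### B. Noisy equilibria and their existence

In the noisy problem, an agent follows, in the weak sense,
$$dX_t=k(t,X_t)\alpha_t\,dt+\sqrt{2\nu}\,dW_t-\mathbf n(X_t)\,dL_t,\qquad X_t\in\bar\Omega.\tag{2}$$
The control $\alpha$ is progressively measurable with values in $B_1$, and the nondecreasing process $L$ grows only when $X_t\in\partial\Omega$. The process is stopped at its hitting time $\tau$ of $\Gamma$.

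Let $\varphi^\nu_k(x)$ be the infimum of $\mathbb E\tau$ when $X_0=x$. When $X_0\sim m_0$, the infimum is $\int\varphi_k^\nu\,dm_0$. The control $\alpha=0$ gives $\mathbb E\tau\le C/\nu$ from every starting point. Skorokhod's one-dimensional lemma, applied to $h(X)$, bounds the increments of $L$ and yields, for every control,
$$\mathbb E|X_t-X_s|\le C\big(|t-s|+\sqrt{\nu|t-s|}\big)\le C(|t-s|+\nu).\tag{3}$$

**Definition 2.2.** A *$\nu$-equilibrium* is the law $Q^\nu$ of a stopped process (2) that minimizes $\mathbb E\tau$, with $X_0\sim m_0$, for the speed $\kappa_\nu(t,x)=K(e_{t\#}Q^\nu,x)$.

**Proposition 2.3.** *For every $\nu>0$, there exists a $\nu$-equilibrium.*

*Proof.* We follow Beneš [19]. By Girsanov's theorem, controlled laws are described by their density processes with respect to the uncontrolled law. These form the set $\mathcal Z(k)$ of martingales
$$Z=1+(2\nu)^{-1/2}\int_0^{\cdot\wedge\tau}\zeta\cdot dW,\qquad|\zeta_t|\le k(t,X_t)Z_t.$$
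This set is convex. It is compact and metrizable for the weak $L^2$ convergence of every $Z_T$, and it has closed graph with respect to locally uniform convergence of $k$. By (3) and (H3), the speed $k^Z$ generated by $Z$ depends continuously on $Z$.

The cost $\int_0^\infty\mathbb E[Z_t\mathbf 1_{\tau>t}]\,dt$ is affine and lower semicontinuous. Its minimum over $\mathcal Z(k)$ is upper semicontinuous in $k$. Indeed, replacing a control by $0$ after time $T$ increases its cost by at most $C\,\mathbb P(\tau>T)/\nu$, and makes that cost continuous in $k$. The Kakutani–Fan–Glicksberg theorem now applies on $\mathcal Z(\max K)$ to the map sending $Z$ to the set of minimizers in $\mathcal Z(k^Z)$. ∎

## III. The optimal control problem with small noise

### A. The multiplier and the wall cost

For $k\in\mathcal K$, set
$$\Lambda_k(t,x,u)=\nabla k(t,x)\cdot\mathbf n(x)+k(t,x)\nabla^2h(x)(u,u).$$
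Along an optimal trajectory $\gamma$, write $\Lambda=\Lambda_k(t,\gamma,u_\gamma)$ and define
$$q_\gamma(t)=\frac{\exp\int_t^{\theta_\gamma}\nabla k(s,\gamma)\cdot u_\gamma\,ds}{k(\theta_\gamma,\gamma(\theta_\gamma))},\qquad P_\gamma=q_\gamma u_\gamma,\qquad\lambda_\gamma=\Lambda_+\mathbf 1_{\partial\Omega}(\gamma).$$
We have $1/C\le q_\gamma\le C$. We drop the index $\gamma$ when it is clear.

**Lemma 3.1.** *Let $\gamma\in\operatorname{Opt}(k,t_0,x_0)$ with $x_0\notin\Gamma$. Then $u(\theta)$ is the inner normal of $\Gamma$, $\lambda=\Lambda$ at almost every time of contact with the wall, and*
$$\dot P=q(-\nabla k+\lambda\mathbf n),\qquad\frac d{dt}\big(P\cdot\mathbf n(\gamma)\big)=q(\lambda-\Lambda)\quad\text{a.e.}\tag{4}$$
*If $x_0\in\operatorname{supp}m_0$, then also*
$$(u\cdot\mathbf n(\gamma))^2\le Ch(\gamma).\tag{5}$$

*Proof.* The first assertion is the usual transversality condition for the last arc, which is away from the wall. By Proposition 2.1(b), $\dot p=|p|(-\nabla k+\lambda'\mathbf n)$, where $\lambda'\ge0$ vanishes off the wall. At contact times other than $t_0$ we have $u\cdot\mathbf n=0$. Hence $\frac d{dt}|p|=-|p|\nabla k\cdot u$, so $p$ is a constant multiple of $P$. This gives (4) with $\lambda'$ in place of $\lambda$.

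Since $P\cdot\mathbf n$ vanishes on the contact set, so does its derivative, almost everywhere on that set. Thus $\lambda'=\Lambda=\lambda$ there. Finally, $h\circ\gamma$ is nonnegative, has a Lipschitz derivative $-k\,u\cdot\mathbf n$, and is at least $h_0$ at both endpoints. This implies (5). ∎

**Lemma 3.2.** *For $\gamma$ as in Lemma 3.1 and $r\in\mathbb R$,*
$$\psi_k(t_0+r,x_0)\le\psi_k(t_0,x_0)+k(t_0,x_0)q(t_0)r+Cr^2.$$
*If $x_0\in\Omega\setminus\Gamma$ and $z$ is small, then*
$$\psi_k(t_0,x_0+z)\le\psi_k(t_0,x_0)-P(t_0)\cdot z+C'|z|^2,$$
*locally uniformly in $x_0$. Thus $\psi_k$ is semiconcave in $t$ up to the wall, and locally semiconcave in $x$ on $\Omega\setminus\Gamma$. At its points of differentiability in $\mathbb R\times(\Omega\setminus\Gamma)$, we have $\nabla\psi_k=-P$ and $\partial_t\psi_k=kq$.*

*Proof.* Let $c$ be the arclength parametrization of $\gamma$, prolonged by a short segment into $\Gamma$. It is $C^{1,1}$. Traveling along $c$ means solving $\dot s=k(t,c(s))$, and the right-hand side has a Lipschitz derivative in $s$. A delay $r$ in the departure therefore changes $s(\theta)$ by
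$$-k(t_0,x_0)\,r\exp\int_{t_0}^\theta\nabla k\cdot u\,dt+O(r^2).$$
Dividing by the final speed gives the first inequality for small $r$. Lipschitz continuity gives it for all $r$.

For the second inequality, use the path $c(s)+\beta(s)z$. Here $\beta$ is smooth, $\beta(0)=1$, and $\beta$ vanishes before $c$ approaches $\partial\Omega\cup\Gamma$. The equation becomes
$$\dot s=k(t,c)+(\beta\nabla k-k\beta'c')\cdot z+O(|z|^2),$$
where the coefficient of $z$ is Lipschitz in $s$. By (4), the arrival time changes by $\int\frac d{dt}(\beta P)\cdot z\,dt+O(|z|^2)=-P(t_0)\cdot z+O(|z|^2)$. ∎

Let $\mathcal G_k$ be the set of points $(t,x)$, with $x\in\bar\Omega\setminus\Gamma$, at which $P_\gamma(t)$ is the same for all $\gamma\in\operatorname{Opt}(k,t,x)$. Write this common value as $q(t,x)u(t,x)$, with $|u|=1$.

**Lemma 3.3.** *(a) For almost every $x_0\in\Omega\setminus\Gamma$, every $\gamma\in\operatorname{Opt}(k,0,x_0)$ satisfies $(t,\gamma(t))\in\mathcal G_k$ for $0\le t<\theta_\gamma$.*

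*(b) Let $k_j\to k$ locally uniformly in $\mathcal K$, and let $(t_j,x_j)\to(t,x)\in\mathcal G_k$ with $x_j\in\Omega$. If $\psi_{k_j}$ is differentiable at $(t_j,x_j)$, then $\nabla\psi_{k_j}(t_j,x_j)\to-q(t,x)u(t,x)$.*

*Proof.* If $\psi_k(0,\cdot)$ is differentiable at $x_0$, then Lemma 3.2 determines $P_\gamma(0)$. Replace $\gamma$ after time $t$ by any optimal continuation. The new curve is optimal from $(0,x_0)$ and has the same control on $[0,t]$. Since $\dot q=-q\nabla k\cdot u$, it also has the same $q$ on $[0,t]$. This proves (a).

By Proposition 2.1(b), optimal trajectories for $k_j$ from $(t_j,x_j)$ converge along subsequences, together with their controls. By (1), the limits are optimal for $k$. The vectors $P$ converge too, and (b) follows from Lemma 3.2. ∎

For a bounded continuous function $f$, the *wall cost* of an optimal trajectory starting at time $0$ is
$$\mathcal A_f(\gamma)=\int_0^{\theta_\gamma}q_\gamma\,\big(\ell_\gamma-f(t,\gamma)\big)\,dt,\qquad\ell_\gamma=a\Big(\frac{2\lambda_\gamma^2}{k}\Big)^{1/3}.\tag{6}$$
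The term containing $f$ accounts for a perturbation $\varepsilon f$ of the speed.

Let $\Sigma_k\subset\mathbb R_+\times\partial\Omega$ be the set of contact points $(t,\gamma(t))$ of optimal trajectories issued from $\{0\}\times\operatorname{supp}m_0$. It is compact. By Proposition 2.1(c) and the compactness argument above, $\widehat{\nabla\varphi}$ is defined and continuous on it. We set
$$\lambda=\Lambda_k(t,x,\widehat{\nabla\varphi})_+\mathbf 1_{\Sigma_k},\qquad\ell=a(2\lambda^2/k)^{1/3},\qquad\omega=(k\lambda/2)^{1/3}.\tag{7}$$
These functions of $(t,x)$ are upper semicontinuous. Along the trajectories just mentioned, $\lambda=\lambda_\gamma$ and $\ell=\ell_\gamma$.

The constant $\ell$ comes from a one-dimensional problem. Let $\varsigma$ be a probability measure on $[0,\infty]$ whose restriction to $[0,\infty)$ is $\phi^2dy$, with $\phi\in H^1$. With the convention $0\cdot\infty=0$, set
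$$\mathcal E_{k,\lambda}(\varsigma)=\frac2k\int_0^\infty\phi'^2\,dy+\lambda\int y\,d\varsigma.$$
For other $\varsigma$, set $\mathcal E_{k,\lambda}=+\infty$. If $\lambda>0$, the function $\phi(y)=\mathrm{Ai}(\omega y-a)$ is positive on $\mathbb R_+$ and satisfies
$$-\tfrac2k\phi''+\lambda y\phi=\ell\phi,\qquad\phi'(0)=0.\tag{8}$$
It is therefore the Neumann ground state. Hence $\min\mathcal E_{k,\lambda}=\ell$, and the only minimizer is
$$\mathsf A_\omega(dy)=\frac{\omega\,\mathrm{Ai}(\omega y-a)^2}{a\,\mathrm{Ai}(-a)^2}\,dy.$$
If $\lambda=0$, the minimum is $0$ and the only minimizer is $\delta_\infty$.

In the next two subsections we assume the following.

**(H4)** The speeds $k_\nu\in\mathcal K$ converge locally uniformly to $k$. The continuous functions $f_\nu$ are uniformly bounded on $\mathbb R_+\times\bar\Omega$ and converge locally uniformly to $f$.

### B. Upper bound

**Proposition 3.4.** *Under (H4), uniformly over $x\in\operatorname{supp}m_0$ and $\gamma\in\operatorname{Opt}(k_\nu,0,x)$,*
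$$\varphi^\nu_{k_\nu+\varepsilon f_\nu}(x)\le\varphi_{k_\nu}(0,x)+\varepsilon\mathcal A_f(\gamma)+o(\varepsilon),$$
*where $\mathcal A_f$ is computed with the speed $k_\nu$.*

*Proof.* Write $k$ for $k_\nu$. Unless otherwise indicated, coefficients are evaluated at $(t,\gamma(t))$. Prolong $\gamma$ and $P$ for a fixed short time after $\theta$ by solving $\dot\gamma=kP/|P|$ and $\dot P=-|P|\nabla k$. The curve enters $\Gamma$ normally. Together with optimality, this gives $\operatorname{dist}(\gamma(t),\partial\Gamma)\ge|t-\theta|/C$.

Fix a small $\beta>0$ and set $M=C_1/\beta^2$, with $C_1$ large. The constants $C$ do not depend on $\beta$, but $O(\cdot)$ and $o(\cdot)$ may.

*Step 1: the control.* Divide $[0,\theta]$ into $O(1)$ intervals of length at most $\beta^3$. On an interval where $\Lambda\ge\beta^3$ throughout, the contact set is connected. Indeed, across a gap, $P\cdot\mathbf n$ would vanish at both ends while strictly decreasing, by (4). Let $J$ be the union of these contact intervals. Since $\Lambda$ is Lipschitz in $t$, we have $\lambda\le C\beta^3$ outside $J$.

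Set
$$z=X-\gamma,\quad\pi=I-u\otimes u,\quad n=\mathbf n(\gamma),\quad Y=\pi z/\varepsilon,\quad y=-n\cdot Y,\quad V=Y+M\pi n.$$
With $A(t,y)=-2\log\mathrm{Ai}(\omega y-a)$ and $\omega=(k\lambda_\gamma/2)^{1/3}$, define
$$G(t,Y)=\begin{cases}\frac\beta2|Y+yn|^2+A(t,y-\beta),&t\in J,\\[2pt]\frac\beta2|V|^2,&t\notin J.\end{cases}$$
In this proof, derivatives of $G$ are taken in $Y$. Note that $\nabla G\perp u$.

Let $\eta=1/50$, and consider the tube defined by $|V|<\nu^{-\eta}$ and $|z|<\nu^{1/2-2\eta}$. There $|z|^2=o(\varepsilon)$. In particular, for $t\in J$ we have $y=h(X)/\varepsilon+o(1)\ge-o(1)$, so $G$ is well defined for small $\beta$. In the tube, $\nabla G=O(\nu^{-\eta})$, while $G$ and $\partial_tG$ are $O(\nu^{-2\eta})$ away from the endpoints of $J$.

Until the first exit from the tube, use the control
$$\alpha=\sqrt{1-|w|^2}\,u+w,\qquad w=-\nu^{1/3}\nabla G/k.$$
Afterwards use $\alpha=0$. Let $\tau_*$ be the minimum of $\tau$ and the exit time from the tube. It is bounded, because the prolonged tube ends inside $\Gamma$. For $t<\tau_*$,
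$$dz=\big[-\nu^{1/3}\nabla G+O(|z|+\varepsilon+|w|^2)\big]dt+\sqrt{2\nu}\,dW-\mathbf n(X)\,dL,$$
$$dY=-\nu^{-1/3}\big[\nabla G+O(\nu^{1/6-2\eta})\big]dt+\sqrt2\,\nu^{-1/6}\pi\,dW-\varepsilon^{-1}\pi\mathbf n(X)\,dL.\tag{9}$$
The process $V$ also satisfies (9).

*Step 2: reflections.* Suppose that $X$ is in the tube and on the wall. Then $h(\gamma)\le C|z|$ and $n\cdot z=h(\gamma)+O(|z|^2)$. By (5), $n\cdot\pi z\ge h(\gamma)/2-C|z|^2$. Hence, for small $\nu$,
$$V\cdot\mathbf n(X)\ge\tfrac12\big(h(\gamma)/\varepsilon+M\big),\qquad u\cdot\mathbf n(X)\le C\big(\sqrt{h(\gamma)}+|z|\big).\tag{10}$$
We claim that
$$\big(u-\nu^{1/3}\nabla G/k\big)\cdot\mathbf n(X)\le0.\tag{11}$$
Outside $J$, (10) bounds $\nu^{1/3}\nabla G\cdot\mathbf n(X)$ from below by both $\sqrt{C_1h(\gamma)}$ and $\beta M\nu^{1/3}/2$. Since $|z|=o(\nu^{1/3})$, this gives (11) when $C_1$ is large. On $J$, we have $h(\gamma)=0$ and $y=o(1)$. Thus $\nabla G\cdot\mathbf n(X)=-\partial_yA(t,-\beta)+o(1)$, which is bounded below by a positive number depending on $\beta$. Again (11) follows.

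*Step 3: the process stays in the tube.* Let $j$ be a positive integer. We have $V\cdot\nabla G\to\infty$ as $|V|\to\infty$, uniformly in $t$ and $\nu$, where $y\ge-\beta$ is understood on $J$. By (9), the drift of $(1+|V|^2)^j$ is therefore at most $O(\nu^{-1/3})$. Its reflection term is nonpositive by (10). So $|V|$ reaches $\nu^{-\eta}$ by time $\tau_*$ with probability $O(\nu^{2j\eta-1/3})$.

Next let $N=|z|^2+\varepsilon^2|V|^2+\nu^{1-2\eta}$. Since $z\cdot\nabla G=\varepsilon Y\cdot\nabla G$, the drift of $N$ is at most $O(N)$. Its quadratic variation has density $O(N^2)$. The coefficient of $dL$ is at most $C|z|^2-\varepsilon M\le0$. Grönwall's inequality gives $\mathbb EN_{\tau_*}^j=O(\nu^{j(1-2\eta)})$, so $|z|$ reaches $\nu^{1/2-2\eta}$ by time $\tau_*$ with probability $O(\nu^{2j\eta})$.

Taking $j$ large, we get $\mathbb P(\tau_*<\tau)=O(\nu^2)$. This event contributes $O(\nu)$ to $\mathbb E\tau$.

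*Step 4: the cost.* On $\{\tau_*=\tau\}$ we have $|\tau-\theta|\le C|z|$. Since $u(\theta)$ is normal to $\partial\Gamma$, also $u(\theta)\cdot(X_\tau-\gamma(\theta))=O(|z|^2)$. As $P(\theta)=u(\theta)/k$, this gives
$$\tau=\theta-P(\tau)\cdot z_\tau+O(|z_\tau|^2).$$

Consider the process $-P\cdot z+\nu qG/k$. Its second term, and the $O(1)$ jumps of that term at the endpoints of $J$, are $o(\varepsilon)$. Its reflection term is nonpositive by (11). By (4), the drift of $-P\cdot z$ is
$$q\big(\varepsilon\lambda y+\tfrac k2|w|^2-\varepsilon f\big)+o(\varepsilon).$$
Using (9), the total drift is
$$\varepsilon q\Big[\frac1k\Big(\operatorname{tr}(\pi\nabla^2G)-\frac12|\nabla G|^2\Big)+\lambda y-f\Big]+o(\varepsilon).$$

On $J$, equation (8) reads $k^{-1}(\partial_y^2A-\frac12(\partial_yA)^2)=\ell_\gamma-\lambda y$, so the bracket is at most $\ell_\gamma-f+C\beta$. Outside $J$, we have $\lambda y\le C\beta^3(M+|V|)$ and $|\nabla G|=\beta|V|$, so the bracket is at most $C\beta-f$. Therefore
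$$\mathbb E\tau\le\theta+\varepsilon\mathcal A_f(\gamma)+C\beta\varepsilon+o(\varepsilon).$$
Since $\beta$ is arbitrary, the proof is complete. ∎

### C. Lower bound

Let $X^\nu$ be controlled processes with speeds $k_\nu+\varepsilon f_\nu$ and initial law $m_0$. Define their excess cost, and measures $\sigma^\nu$ on $\mathbb R_+\times\bar\Omega\times[0,\infty]$, by
$$\Delta_\nu=\mathbb E\tau^\nu-\int\varphi_{k_\nu}(0,\cdot)\,dm_0,\qquad\int\Phi\,d\sigma^\nu=\mathbb E\int_0^{\tau^\nu}\Phi\Big(t,X^\nu_t,\frac{h(X_t^\nu)}\varepsilon\Big)dt.$$
For $Q\in\mathcal P(C(\bar\Omega))$, let $\bar m$ be the restriction of $e_{t\#}Q\,dt$ to $\{x\notin\Gamma\}$.

**Proposition 3.5.** *Assume (H4) and $\Delta_\nu\le C\varepsilon$. The laws of $X^\nu$ and the measures $\sigma^\nu$ are relatively compact. Along any subsequence on which they converge, say to $Q$ and $\sigma$, the following holds. The measure $Q$ is concentrated on optimal trajectories for $k$. We have $\sigma=\sigma_{t,x}(dy)\,\bar m(dt,dx)$ with probability measures $\sigma_{t,x}$, and*
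$$\liminf\frac{\Delta_\nu}\varepsilon\ge\int\mathcal A_f\,dQ+\int_{\mathbb R_+\times\partial\Omega}q\,\big(\mathcal E_{k,\lambda}(\sigma_{t,x})-\ell\big)\,d\bar m.\tag{12}$$
*The last integrand is nonnegative.*

*Proof. Step 1: the limit trajectories.* The drift integrals in (2) are uniformly Lipschitz, the noise tends to $0$, and $\mathbb E\tau^\nu$ is bounded. The Skorokhod map of a smooth domain is continuous [20]. Hence $(X^\nu,\tau^\nu)$ is tight, and every limit $(\gamma,\tau)$ satisfies $\dot\gamma=b-\mathbf n\dot L$ with $|b|\le k(t,\gamma)$. Here $L$ is Lipschitz, by Skorokhod's lemma for $h(\gamma)$.

At almost every contact time $\dot\gamma\cdot\mathbf n=0$, so $\dot\gamma$ is the tangential part of $b$. Thus $\gamma$ is admissible. It is constant after $\tau$, and $\gamma(\tau)\in\Gamma$, so $\tau\ge\varphi_k(0,\gamma(0))$. By Fatou's lemma and (1), $\mathbb E\tau\le\int\varphi_k(0,\cdot)\,dm_0$. Therefore $\gamma$ is almost surely optimal, and $\tau=\theta_\gamma\le T_0$.

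It follows that $\mathbb E(\tau^\nu-T_0)_+\to0$. So $\sigma^\nu$ is tight, and the $(t,x)$-marginal of $\sigma$ is $\bar m$. By Lemma 3.3(a), $\bar m$ is concentrated on $\mathcal G_k$.

In Steps 2–5, we write $k,\psi,X,\tau$ for $k_\nu,\psi_{k_\nu},X^\nu,\tau^\nu$.

*Step 2: the current velocity.* Let $b(t,x)$ be the conditional mean of the drift given $X_t=x$ and $t<\tau$. The law of $X_t$ on $\{t<\tau\}$ has a density $\rho$, which is the energy solution of
$$\partial_t\rho+\operatorname{div}(b\rho-\nu\nabla\rho)=0\quad\text{in }\Omega\setminus\Gamma,$$
with no flux through $\partial\Omega$ and $\rho=0$ on $\partial\Gamma$. This identification follows by duality from the $W^{2,1}_p$ theory of the backward equation [21]. Testing with $\rho^{j-1}$ and using Nash's inequality gives
$$\sup_t\int\rho^j\le\max\Big\{\int\rho(0)^j,\ (Cj/\nu)^d\Big(\sup_t\int\rho^{j/2}\Big)^2\Big\}.$$
Iterating over $j=2,4,8,\dots$ yields $\rho\le C\nu^{-d}$.

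Set
$$\tilde\rho=\rho+\nu^3,\qquad p=\frac{\nu\nabla\rho}{\tilde\rho},\qquad v=\frac{b\rho}{\tilde\rho}-p,\qquad\mathrm D=\partial_t+v\cdot\nabla,$$
$$\mathcal I[\Phi]=\int_0^{1/\nu}\!\!\int_{\Omega\setminus\Gamma}\Phi\,\tilde\rho\,dx\,dt,\qquad\mathsf e=\mathcal I[|p|^2]^{1/2}+\sqrt\nu.$$
Then $\mathcal I[1]\le C$ and $\mathsf e<\infty$. Since $|v+p|\le k+\varepsilon f_\nu$, we have $k-|v|\ge-|p|-C\varepsilon$, and also
$$k-|v|\ge\frac{k^2-|v|^2}{2k}\ge\frac{|p|^2}{2k}+\frac{v\cdot p}k-\varepsilon f_\nu-C\varepsilon^2.\tag{13}$$

Let $\tau'=\min(\tau,1/\nu)$, so that $\mathbb P(\tau'\ne\tau)\le C\nu$. For Lipschitz $\Phi$,
$$\mathcal I[\mathrm D\Phi]=\mathbb E\,\Phi(\tau',X_{\tau'})-\int\Phi(0,\cdot)\,dm_0+O(\nu^2\|\partial_t\Phi\|_\infty).\tag{14}$$
For smooth $\Phi$ with zero normal derivative on the wall, this is Itô's formula followed by an integration by parts. The general case follows by approximation.

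Take $\Phi=\min(\psi,T_0)$ in (14). Since $\partial_t\psi=k|\nabla\psi|$, we have $\mathrm D\Phi\ge-C(|p|+\varepsilon)$. Hence $\mathbb E\min(\tau,T_0)\ge\int\psi(0,\cdot)\,dm_0-C\mathsf e$. Comparing with $\Delta_\nu\le C\varepsilon$, we obtain
$$\mathcal I[\mathbf 1_{t>T_0}]\le C\mathsf e.\tag{15}$$

*Step 3: compressing the layer.* Fix $M>0$ and a smooth nonincreasing $\chi:\mathbb R_+\to[0,1)$, constant near $0$ and supported in $[0,h_0)$. Constants may now depend on $M$ and $\chi$. Set
$$\zeta(h)=\chi(h)\min(h,M\varepsilon),\qquad\Pi(x)=x+\zeta(h(x))\mathbf n(x),\qquad\hat\psi(t,x)=\psi(t,\Pi(x)).$$
The map $\Pi$ is a bi-Lipschitz homeomorphism of $\bar\Omega$, equal to the identity near $\Gamma$ and near $\operatorname{supp}m_0$. In the collar,
$$\nabla\Pi=I-\zeta'\,\mathbf n\otimes\mathbf n-\zeta\nabla^2h,\qquad\nabla^2h\,\mathbf n=0,\qquad-M\varepsilon|\chi'|\le\zeta'<1.$$
Consequently, for every unit vector $e$,
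$$|\nabla\Pi\,e|\le\tfrac12(1+|\nabla\Pi\,e|^2)\le1-\zeta\nabla^2h(e,e)+M\varepsilon|\chi'|(e\cdot\mathbf n)^2+C\varepsilon^2.$$

Write $\nabla\psi(t,\Pi(x))=-q'e$ with $q'>0$ and $|e|=1$. Then $\partial_t\hat\psi=q'(k+\zeta\nabla k\cdot\mathbf n+O(\varepsilon^2))$. Thus, almost everywhere,
$$\partial_t\hat\psi-k|\nabla\hat\psi|\ge\varepsilon g,\tag{16}$$
where $g$ is the uniformly bounded function
$$g=q'\big[\chi\min(h/\varepsilon,M)\,\Lambda_k(t,x,e)-Mk|\chi'|(e\cdot\mathbf n)^2\big]-C\varepsilon.$$

*Step 4: averaging over time shifts.* Define $S=S(r,t,x)$ by $\int_t^Sk(t',x)\,dt'=r$, and set $U(r,t,x)=\hat\psi(S,x)$. A superscript $S$ means evaluation at $(S,x)$. Almost everywhere,
$$U_r=(\partial_t\hat\psi/k)^S\in[1/C,C],\qquad U_t=kU_r,\qquad\nabla U=(\nabla\hat\psi)^S-U_r\int_t^S\nabla k\,dt'.$$
The last integral is $O(|r|)$ and equals $r\nabla k/k+O(r^2)$. Since $S$ is $C^{1,1}$ in $r$, Lemma 3.2 gives $U_{rr}\le C$ in the sense of distributions.

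We now substitute $r=s(t)\xi$, where $\xi$ is a standard Gaussian variable and
$$s(t)=\sqrt\nu\,\exp\big(C_2(T_0-t)_+\big),\qquad C_2\ge1+\sup|v+p|\,|\nabla k|/k.$$
The constant $C_2$ is independent of $\nu$. Denote the average over $\xi$ by $\langle\cdot\rangle$, and set
$$\Psi=\langle U\rangle,\qquad\bar q=\langle U_r\rangle=\frac{\langle\xi U\rangle}s,\qquad R=\frac{\langle\xi U_r\rangle}s,\qquad\Xi=kU_r+v\cdot(\nabla\hat\psi)^S.$$
The functions $\Psi$ and $\bar q$ are Lipschitz. The bounds on $U_r$ and $U_{rr}$ give $-C/\sqrt\nu\le R\le C$. Direct differentiation gives
$$\mathrm D\Psi=\langle\Xi\rangle+\big(s\dot s-s^2\,v\cdot\nabla k/k\big)R+O(\nu|v|),\tag{17}$$
$$\partial_t\bar q=kR+O(1),\qquad\mathrm D\bar q=\langle\xi\,\Xi\rangle/s+O(1+|v|).\tag{18}$$

By (16),
$$\Xi\ge U_r(k-|v|)+\varepsilon|v|(g/k)^S\ge-C(|p|+\varepsilon).\tag{19}$$
For almost every fixed $\xi$, apply (14) to $\Phi=U(s(t)\xi,t,x)$. This function satisfies $|\Phi-\hat\psi|\le C\sqrt\nu|\xi|$ and $\mathrm D\Phi=\Xi+O(\sqrt\nu|\xi|(1+|v|))$. We obtain $\mathcal I[\Xi]\le C(1+|\xi|)\mathsf e$, and then, by (19),
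$$\mathcal I[|\Xi|]\le C(1+|\xi|)\,\mathsf e.\tag{20}$$
Inequality (19) and the bound $k-|v|\ge-|p|-C\varepsilon$ also give $|k-|v||\le C(|\Xi|+|p|+\varepsilon)$. We may therefore replace $|v|/k^S$ by $1$ in (19), and get
$$\mathcal I[\langle\Xi\rangle]\ge\mathcal I\big[\bar q(k-|v|)+\varepsilon\langle g^S\rangle\big]-C\varepsilon\mathsf e.\tag{21}$$

We next show that
$$\mathcal I[\mathrm D\Psi]\le\Delta_\nu+C\nu.\tag{22}$$
We have $\Psi\le t+C$ everywhere, and $\Psi=\langle S\rangle=t+O(\nu)$ on $\partial\Gamma$. By (14), it suffices to prove $\int(\Psi-\psi)(0,\cdot)\,dm_0\ge-C\nu$.

Let $x\in\operatorname{supp}m_0$, and let $r>0$ be small. An optimal trajectory from $(S(-r,0,x),x)$ is, at time $0$, at a point $x+z$ with $|z|\le r+Cr^2$. Starting from $(0,x-z)$, one can reach $x$ by time $S(r,0,x)+Cr^2$. Hence
$$U(r,0,x)+U(-r,0,x)\ge\psi(0,x+z)+\psi(0,x-z)-Cr^2.$$

By Lemma 3.2, $C|x|^2-\psi(0,x)$ is locally convex near $\operatorname{supp}m_0$. Its second difference with increment $z$ is nonnegative, even, and convex in $z$. It is thus bounded by the sum of the second differences with increments of length $2dr$ in the coordinate directions. Each of these has integral $O(r^2)$ against a smooth cutoff, and hence against $m_0$. Therefore
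$$\int\big(U(r,0,x)+U(-r,0,x)-2\psi(0,x)\big)\,dm_0\ge-Cr^2.$$
By Lipschitz continuity, this also holds for large $r$. Averaging over $r=s(0)\xi$ proves (22).

*Step 5: the cross term.* Let $w=\bar q/k$, $\mathsf l=\log(\tilde\rho/\nu^3)$, and $H=\tilde\rho\,\mathsf l-\rho\ge0$. Then $0\le\mathsf l\le C|\log\nu|$, $dH/d\rho=\mathsf l$, and $\mathsf l=0$ on $\partial\Gamma$. Testing the equation for $\rho$ with $\nu w\mathsf l$ gives
$$\mathcal I[w\,v\cdot p]=\nu\Big[\int wH\,dx\Big]_{t=0}^{t=1/\nu}-\nu\,\mathcal I[\mathsf l\,\mathrm Dw]+\nu\,\mathcal I\big[(\rho/\tilde\rho)\,\partial_tw\big].$$
By (18) and (20), $\nu\,\mathcal I[|\mathrm Dw|]\le C\sqrt\nu\,\mathsf e$ and $\partial_tw=R+O(1)$. Thus
$$\mathcal I[w\,v\cdot p]\ge\nu\,\mathcal I[R]-C\sqrt\nu\,|\log\nu|\,\mathsf e.\tag{23}$$

The terms containing $R$ in (17) and (23) add up to
$$\big(s\dot s+\nu-s^2(v+p)\cdot\nabla k/k\big)R+s^2(p\cdot\nabla k/k)R.$$
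The second term is at least $-C\sqrt\nu|p|$. For $t<T_0$, the coefficient of $R$ in the first term lies in $[-C\nu,0]$, by the choice of $C_2$. Since $R\le C$, that term is at least $-C\nu$. For $t>T_0$ it is at least $-C\sqrt\nu$, and (15) applies.

Combining (13), (17), and (21)–(23), we reach
$$\Delta_\nu\ge\mathcal I\Big[\frac{\bar q\,|p|^2}{2k}+\varepsilon\langle g^S\rangle-\varepsilon\bar qf_\nu\Big]-C\sqrt\nu\,|\log\nu|\,\mathsf e.\tag{24}$$
In particular, $\mathsf e^2\le C\varepsilon+C\sqrt\nu|\log\nu|\,\mathsf e$, so $\mathsf e\le C\nu^{1/3}$. The last term of (24) is therefore $O(\nu^{5/6}|\log\nu|)=o(\varepsilon)$.

*Step 6: passing to the limit.* From now on, $k$ is again the limit speed. Pass to a subsequence realizing the lower limit in (12). The measures $\tilde\rho\,\mathbf 1_{t<1/\nu}\,dx\,dt$, pushed forward by $(t,x)\mapsto(t,x,h/\varepsilon)$, still converge to $\sigma$.

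Suppose that $(t_\nu,x_\nu,h(x_\nu)/\varepsilon)\to(t,x,y)$ with $(t,x)\in\mathcal G_k$, the points $x_\nu$ avoiding suitable null sets. Lemma 3.3(b) and dominated convergence in $\xi$ show that, along this sequence, $\bar q\to q(t,x)$ and
$$\langle g^S\rangle\to g_\infty:=q\big[\chi\min(y,M)\Lambda_k(t,x,u)-Mk|\chi'|(u\cdot\mathbf n)^2\big].$$
These functions are uniformly bounded, and $\bar m$ is concentrated on $\mathcal G_k$. The extended continuous mapping theorem gives
$$\mathcal I[\langle g^S\rangle-\bar qf_\nu]\to\int(g_\infty-qf)\,d\sigma.$$

Let $\vartheta_\nu=\varepsilon\nabla h\cdot\nabla\rho/\tilde\rho$ in the collar, and $\vartheta_\nu=0$ elsewhere. Since $\nu^2=\varepsilon^3$, we have $\vartheta_\nu^2\le|p|^2/\varepsilon$, so $\mathcal I[\vartheta_\nu^2]\le C$. Along a further subsequence, the images of the signed measures $\vartheta_\nu\tilde\rho\,\mathbf 1_{t<1/\nu}\,dx\,dt$ converge to $\vartheta\sigma$, with $\vartheta\in L^2(\sigma)$, and
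$$\liminf\mathcal I\Big[\frac{\bar q\,\vartheta_\nu^2}{2k_\nu}\Big]\ge\int\frac{q\,\vartheta^2}{2k}\,d\sigma.$$
For a fixed continuous weight, this is the standard lower semicontinuity of quadratic functionals of measures. It extends to our weights because their lower relaxed limit is lower semicontinuous and equals $q/2k$ on $\mathcal G_k$.

Integration by parts against $\Phi(t,x,h/\varepsilon)$, with $\Phi$ compactly supported in $\{0<y<\infty\}$, shows that $\partial_y\sigma=\vartheta\sigma$ in that region. The one-dimensional Sobolev inequality on normal segments of length $\varepsilon$ gives, for $0<\delta<1$,
$$\mathcal I[\mathbf 1_{h<\delta\varepsilon}]\le C\delta\,\mathcal I[1+|\vartheta_\nu|]\le C\delta.$$
So $\sigma$ does not charge $\{y=0\}$. It follows that, for $\bar m$-almost every $(t,x)$, the restriction of $\sigma_{t,x}$ to $[0,\infty)$ is $\phi^2dy$, with $4\int\phi'^2dy\le\int\vartheta^2d\sigma_{t,x}$.

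Divide (24) by $\varepsilon$ and let $\nu\to0$. Then take $\chi=(1-\delta)\chi_0(h/\delta)$, where $\chi_0$ is a fixed cutoff equal to $1$ near $0$ and supported in $[0,1)$, and let $\delta\to0$. By (5), $|\chi'|(u\cdot\mathbf n)^2\le C\mathbf 1_{0<h<\delta}$ holds $\bar m$-almost everywhere, with $C$ independent of $\delta$. By Lemma 3.1, $\Lambda_k(t,x,u)=\lambda$ holds $\bar m$-almost everywhere on the wall. Hence $\int g_\infty\,d\sigma\to\int q\lambda\min(y,M)\,d\sigma$. Finally, let $M\to\infty$. We obtain
$$\liminf\frac{\Delta_\nu}\varepsilon\ge\int_{\mathbb R_+\times\partial\Omega}q\,\mathcal E_{k,\lambda}(\sigma_{t,x})\,d\bar m-\int qf\,d\bar m.$$
This is (12), because $\int\mathcal A_f\,dQ=\int q(\ell-f)\,d\bar m$. ∎

### D. Expansion of the value function and selection

**Theorem 3.6.** *Assume (H1) and (H2). Let $k\in\mathcal K$, and let $f_\nu\to f$ as in (H4). Then*
$$\frac{\varphi^\nu_{k+\varepsilon f_\nu}(x)-\varphi_k(0,x)}{\nu^{2/3}}\longrightarrow\inf_{\gamma\in\operatorname{Opt}(k,0,x)}\mathcal A_f(\gamma)\quad\text{in }L^1(m_0).$$
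*Every limit of the laws of optimal noisy processes with initial law $m_0$ is concentrated on trajectories attaining this infimum.*

*Proof.* Call the left-hand side $w_\nu$ and the infimum $w$. Proposition 3.4 gives $w_\nu\le w+o(1)$ uniformly on $\operatorname{supp}m_0$. Thus Proposition 3.5 applies to optimal processes. Along any subsequence on which their laws converge to some $Q$, it gives
$$\liminf\int w_\nu\,dm_0\ge\int\mathcal A_f\,dQ\ge\int w\,dm_0.$$
Both inequalities must be equalities, and the two assertions follow. ∎

## IV. The limit of the noisy game

**Theorem 4.1.** *Assume (H1)–(H3). Every sequence of $\nu$-equilibria with $\nu\to0$ has a convergent subsequence. Let $Q^\nu\to Q$ be any convergent sequence of $\nu$-equilibria. Set $m^\nu_t=e_{t\#}Q^\nu$, $m_t=e_{t\#}Q$, and $k=K(m_t,\cdot)$, and define $\lambda,\ell,\omega$ by (7).*

*(a) The measure $Q$ is a Lagrangian equilibrium.*

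*(b) For every $\Phi\in C_c(\mathbb R_+\times\bar\Omega\times\mathbb R_+)$,*
$$\int_0^\infty\!\!\int\Phi\Big(t,x,\frac{h(x)}{\nu^{2/3}}\Big)dm_t^\nu\,dt\longrightarrow\int_0^\infty\!\!\int_{\{\lambda>0\}}\int_0^\infty\Phi(t,x,y)\,\frac{\omega\,\mathrm{Ai}(\omega y-a)^2}{a\,\mathrm{Ai}(-a)^2}\,dy\,dm_t\,dt.$$

*(c) Let $f$ be smooth on $\mathbb R\times\bar\Omega$ and constant for large $|t|$, with $f>\ell$. Then*
$$\limsup\ \nu^{-2/3}\big\|\varphi^\nu_{\kappa_\nu}-\varphi_{\kappa_\nu-\nu^{2/3}f}(0,\cdot)\big\|_{L^1(m_0)}\le\int q\,(f-\ell)\,d\bar m.$$
*The infimum of the right-hand side over such $f$ is $0$.*

*Proof.* Let $\bar\kappa_\nu$ be a mollification of $\kappa_\nu$ in time at scale $\nu$. By (3) and (H3), $\bar\kappa_\nu\in\mathcal K$ for a suitable $C_0$, and $|\bar\kappa_\nu-\kappa_\nu|\le C\nu$. Along a subsequence, $\bar\kappa_\nu$ converges locally uniformly.

Apply Propositions 3.4 and 3.5 with $k_\nu=\bar\kappa_\nu$ and $f_\nu=(\kappa_\nu-\bar\kappa_\nu)/\varepsilon\to0$. They show that $(Q^\nu)$ is relatively compact, and that its limits are concentrated on optimal trajectories for the limit speed. If $Q^\nu\to Q$, that speed is $K(m_t,\cdot)$. This proves (a).

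We have no rate for $\kappa_\nu\to k$, so we compare the noisy game with a deterministic problem that moves with $\nu$. Given $f$ as in (c), take
$$k_\nu=\bar\kappa_\nu-\varepsilon f,\qquad f_\nu=(\kappa_\nu-k_\nu)/\varepsilon.$$
After increasing $C_0$, these satisfy (H4), with limits $k$ and $f$.

For small $\nu$, every optimal trajectory $\gamma$ for $k_\nu$ issued from $\{0\}\times\operatorname{supp}m_0$ satisfies $\ell_\gamma(t)\le f(t,\gamma(t))$ for all $t$. Otherwise, since $f>0$, there would be a sequence of violations at contact points. Passing to the limit in the trajectories and their controls would give a point of $\Sigma_k$ at which $\ell\ge f$.

Proposition 3.4 thus yields
$$\varphi^\nu_{\kappa_\nu}\le\varphi_{k_\nu}(0,\cdot)+o(\varepsilon)\quad\text{uniformly on }\operatorname{supp}m_0.\tag{25}$$
Along any subsequence on which $\sigma^\nu$ converges, Proposition 3.5 then gives
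$$0\ge\liminf\frac{\Delta_\nu}\varepsilon\ge-\int q(f-\ell)\,d\bar m+\int_{\mathbb R_+\times\partial\Omega}q\big(\mathcal E_{k,\lambda}(\sigma_{t,x})-\ell\big)d\bar m.\tag{26}$$
Together, (25), (26), and (1) prove the inequality in (c).

The function $\ell$ is bounded, upper semicontinuous, and compactly supported. It is therefore the pointwise limit of a uniformly bounded sequence of functions $f$ as in (c). This completes the proof of (c).

The measure $\sigma$ does not depend on $f$, so the last integral in (26) must vanish. Hence $\sigma_{t,x}$ minimizes $\mathcal E_{k,\lambda}$ at $\bar m$-almost every point of the wall. That is, $\sigma_{t,x}=\mathsf A_\omega$ where $\lambda>0$, and $\sigma_{t,x}=\delta_\infty$ where $\lambda=0$. Off the wall, $\sigma_{t,x}=\delta_\infty$ trivially. This identifies every limit of $\sigma^\nu$ and proves (b). ∎

**Theorem 4.2.** *In the setting of Theorem 4.1, assume one of the following.*

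*(i) The speed law has the form $K(\mu,x)=g(\mu)k_0(x)$. In this case, set $f=0$.*

*(ii) The functions $\nu^{-2/3}(\kappa_\nu-k)$ are uniformly bounded and converge locally uniformly to some $f$.*

*Then $Q$-almost every $\gamma$ minimizes $\mathcal A_f$ over $\operatorname{Opt}(k,0,\gamma(0))$.*

*Proof.* Case (ii) is Theorem 3.6. In case (i), take $k_\nu=\bar\kappa_\nu$, which has the form $g_\nu(t)k_0(x)$. For all these speeds, and for $k$, the optimal paths are the minimizers of the line integral of $1/k_0$.

Thus every $\gamma\in\operatorname{Opt}(k,0,x)$ has a reparametrization $\gamma_\nu$ that is optimal for $k_\nu$. Writing (6) in arclength shows that $\mathcal A_0(\gamma_\nu)\to\mathcal A_0(\gamma)$. Proposition 3.4 and Fatou's lemma give
$$\limsup\frac{\Delta_\nu}\varepsilon\le\int\inf_{\operatorname{Opt}(k,0,x)}\mathcal A_0\ dm_0(x).$$
Comparison with (12) concludes the proof. ∎

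**Corollary 4.3.** *In the setting of Theorem 4.1, suppose that $\bar m(\{\lambda>0\})>0$. Then*
$$\liminf\ \nu^{-2/3}\Big(\|\kappa_\nu-k\|_\infty+\|\varphi^\nu_{\kappa_\nu}-\varphi_k(0,\cdot)\|_{L^1(m_0)}\Big)>0.$$

*Proof.* Otherwise, Theorem 3.6 applies along a subsequence with $f=0$, and gives $0=\int\mathcal A_0\,dQ=\int q\ell\,d\bar m>0$. ∎

**Example 4.4.** Let $\Omega=\{x\in\mathbb R^2:1<|x|<10\}$, a room with a round column, and let $K(\mu,x)=g(\mu)$ satisfy (H3). Let $\Gamma$ consist of the two discs of radius $1/100$ centered at
$$(\sin s,\cos s)+(1-s)(\cos s,-\sin s),\qquad s\in\{\pi/8,\pi/4\}.$$
Let $m_0$ satisfy (H2) and be supported close to $(-2,1)$.

Every agent has exactly two shortest paths. Both reach the column near $(0,1)$ and follow it clockwise. One leaves it at the angle $s=\pi/8$, and the other at $s=\pi/4$. Every measurable rule for splitting the crowd between these paths gives a Lagrangian equilibrium: if $Q_0$ is the law of the corresponding unit-speed curves, run them with the clock $\dot r=g(e_{r\#}Q_0)$. The MFG system of [4] therefore has a continuum of solutions.

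The first path has the strictly smaller wall cost, because its contact arc is a proper initial part of that of the second. By Theorem 4.2, all noisy equilibria converge to a single Lagrangian equilibrium, the one in which the whole crowd takes the first exit. For $K\equiv1$, the delay caused by the noise is $2^{1/3}a\,l(x)\,\nu^{2/3}+o(\nu^{2/3})$ in $L^1(m_0)$, where $l(x)$ is the length of the first path's arc on the column.
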